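# THE EXACT SECOND-ORDER COST OF LEARNING PROGNOSTIC FUNCTIONS IN FIXED-CONFIDENCE ALLOCATION IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Baseline covariates can shorten an experiment whose purpose is to choose a capacity-constrained treatment allocation. In a Gaussian model whose prognostic functions lie in a reproducing kernel Hilbert space, the optimal expected stopping time is known to be $(1+o(1))T^*L$, where $L=\log(1/\delta)$, whether or not these functions are known. This leaves the cost of learning them undetermined. We determine that cost. When the kernel eigenvalues decay as $j^{-s}$, every $\delta$-correct procedure needs at least $T^*L+(K+o(1))L^{1/(s+1)}$ observations in expectation, for an explicit instance-dependent constant $K$. One adaptive procedure attains this bound, including its constant, at every instance with a nondegenerate design problem. For arbitrary bounded kernels, and without uniqueness of the optimal design, the procedure has remainder $O(\sqrt L)$. We also show that the profile-likelihood stopping rule used in earlier work cannot attain $K$ when $K>0$.

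## 1 INTRODUCTION

An organization that can treat only part of a population may run an experiment to decide which groups to serve. A health system choosing clinics for a new service, for example, can randomize patients within clinics and record their baseline measurements. These measurements do not enter the clinic-level decision, but they explain part of the variation in outcomes (Tsiatis et al., 2008; Lin, 2013). Using them requires learning a prognostic function, and that learning consumes observations from the same experiment.

Two literatures bear on the size of this cost. Fixed-confidence identification describes optimal sample sizes to first order (Chernoff, 1959; Garivier & Kaufmann, 2016). It covers nonunique optimal designs (Degenne & Koolen, 2019), contexts (Kato & Ariu, 2026), and general dominated models (Degenne & Serré, 2026). Cho & Kallus (2026) treat nonparametric covariate effects under asymptotic error control. The closest work is Anonymous (2026), whose model we adopt. Its Theorem 2 gives a $\delta$-correct procedure with expected stopping time $(1+o(1))T^*\log(1/\delta)$ when the optimal design is unique, with the same $T^*$ as for known prognostic functions.

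The second literature concerns higher-order efficiency. Sequential results are available for finitely many hypotheses and for parametric families (Pollak & Siegmund, 1975; Keener, 1984; Lalley & Lorden, 1986; Liu & Song, 2026). In fixed-sample semiparametric estimation, a nuisance function contributes a second-order minimax risk with a constant of the type found by Pinsker (1980); see Golubev & Härdle (2000) and Dalalyan et al. (2006). These results do not describe a stopping time at a fixed instance with an infinite-dimensional nuisance and a vanishing error probability. We therefore ask:

> *How many additional observations does identification require because the prognostic functions are unknown?*

The answer is a power of $\log(1/\delta)$ with an explicit constant. It cannot be obtained by a change of measure to a single alternative, since the closest alternative keeps the true prognostic functions. A mixture of alternatives with slightly different functions is closer still. Ram & Ramdas (2026) and Degenne & Serré (2026) show that mixtures of product laws govern first-order rates in general. In the present model their effect appears at second order, and we compute it.

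We make three **contributions**:

1. We prove an instance-wise second-order lower bound. Its constant depends on the kernel spectrum, the least-favorable mean shifts, and the unused part of each norm bound.
2. We construct a finite-sample valid procedure that attains this bound at all regular instances. It has a square-root remainder at every instance and for every bounded kernel. This strengthens the conclusion of Theorem 2 of Anonymous (2026) and removes its uniqueness assumption on the design.
3. We show that no choice of predictor or design makes profile-likelihood stopping second-order optimal when the constant is positive.

## 2 PROBLEM SETUP

**Deployment objective.** A covariate $X$ has a known law and determines a group $G$, which takes finitely many values with probabilities $p_g>0$. Treatments form a finite set. A cell $c=(g,a)$ is a group-treatment pair, and $\theta_c$ is its mean outcome. A finite set $\mathcal Z$ of at least two allocations encodes the capacity constraints, and $z\in\mathcal Z$ has value $z^\top\theta$.

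An *instance* is a model with a unique best allocation $z^*$. For $z\ne z^*$, put $d_z=z^*-z$ and $\Delta_z=d_z^\top\theta$. Vectors are indexed by the set $\mathcal C$ of cells on which the allocations do not all agree. Each such cell lies in the support of some $d_z$.

**Prognostic outcome model.** In cell $c$,
$$Y=\theta_c+r_c(X)+\varepsilon,\qquad \varepsilon\sim N(0,\sigma_c^2)\text{ independent of }X,\qquad \|r_c\|_{\mathcal H}\le B_c. \tag{1}$$
The pair $P=(\theta,r)$ is unknown, while $\sigma_c$ and $B_c$ are known. Dividing $Y,\theta_c,r_c,B_c$ by $\sigma_c$ and multiplying $z_c$ by $\sigma_c$ does not change the problem. We use these units throughout, so $\sigma_c=1$.

The norm in (1) is that of a separable reproducing kernel Hilbert space, which may depend on $c$. Its kernel is measurable, centered within the group, and bounded by $\kappa^2$. Let $\lambda_{c,1}\ge\lambda_{c,2}\ge\cdots$ and $\phi_{c,j}$ be the eigenvalues and orthonormal eigenfunctions of the kernel under the law of $X$ given $G=g$. Identifying functions that agree almost surely, and dropping $c$, we have
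$$f=\sum_jf_j\phi_j,\quad \|f\|^2=\sum_jf_j^2,\quad \|f\|_{\mathcal H}^2=\sum_j\frac{f_j^2}{\lambda_j},\quad \mathbb E\phi_j=0,\quad \sum_j\lambda_j\phi_j^2\le\kappa^2. \tag{2}$$
Coordinates with $\lambda_j=0$ are omitted. The exact constant requires a condition on the spectrum.

**Assumption 1.** There is $s>1$ such that, in every cell, $j^s\lambda_{c,j}\to A_c\in[0,\infty)$ and $\|\sum_{j>J}\lambda_{c,j}\phi_{c,j}^2\|_\infty\to0$ as $J\to\infty$.

By Mercer's theorem, the second requirement holds for continuous kernels on compact metric spaces. Cells with faster decay or finite rank have $A_c=0$.

**Sequential experiment.** Before round $t$, the experimenter uses past data to choose group-level treatment probabilities $q_t$ subject to finitely many linear resource constraints. An independent unit then arrives and is randomized according to its group alone. The vector of cell probabilities $w_t=(p_gq_{t,g,a})_{(g,a)\in\mathcal C}$ therefore ranges over a known polytope $\mathcal W$. We assume that $\mathcal W$ contains a strictly positive vector $w^\circ$. With $N_c(t)$ the number of observations in cell $c$, write
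$$S(t)=\sum_{i\le t}w_i,\qquad M(t)=N(t)-S(t).$$
The process $M$ is a martingale with bounded increments.

**Fixed-confidence objective.** A procedure stops at time $\tau_\delta$ and reports $\hat z$. It is $\delta$-correct if $\mathbb P_P(\tau_\delta<\infty,\hat z=z^*)\ge1-\delta$ at every instance. We study $\mathbb E_P\tau_\delta$ at a fixed instance as $\delta\downarrow0$, and write
$$L=\log(1/\delta),\qquad k=L^{1/(s+1)}.$$
When Assumption 1 is not made, we set $s=1$.

## 3 FIXED-CONFIDENCE SAMPLE COMPLEXITY

### 3.1 Price of Unknown Prognostic Functions

For a vector $x$ of cell weights, define
$$\Gamma_z(x)=\sum_{c:\,d_{z,c}\neq0}\frac{d_{z,c}^2}{(x_c)_+},\qquad I_z(x;\theta')=\frac{(d_z^\top\theta')_+^2}{2\Gamma_z(x)}, \tag{3}$$
with $1/0=\infty$ and $1/\infty=0$. We omit $\theta'$ when it equals $\theta$. For $x\ge0$, $I_z(x;\theta')$ is the infimum of $\frac12\sum_cx_c(\theta'_c-\theta''_c)^2$ over $d_z^\top\theta''\le0$. It is thus concave and positively homogeneous in $x\ge0$. The characteristic time of Anonymous (2026) is $T^*=1/I^*$, where
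$$F(x)=\min_{z\ne z^*}I_z(x),\qquad I^*=\max_{w\in\mathcal W}F(w)>0. \tag{4}$$

By the minimax theorem, the payoff $\sum_z\pi_zI_z(w)$ has a saddle point $(w^*,\pi^*)$, where $\pi$ ranges over probability vectors on the competitors. All coordinates of $w^*$ are positive. The closest mean vector at which $z$ ties with $z^*$ is $\theta-h_z$, where
$$h_{z,c}=\frac{\Delta_zd_{z,c}}{w_c^*\,\Gamma_z(w^*)},\qquad \gamma_z:=\nabla I_z(w^*)=(h_{z,c}^2/2)_c. \tag{5}$$
Put $\bar\gamma=\sum_z\pi_z^*\gamma_z$. Optimality of $w^*$ and homogeneity give $\max_{w\in\mathcal W}\bar\gamma^\top w=\bar\gamma^\top w^*=I^*$.

Let $R_c^2=B_c^2-\|r_c\|_{\mathcal H}^2$ and $\omega(x)=x-1-\log x$. Define
$$J_s(\rho)=\int_0^{\rho^{1/s}}\omega\Big(\frac{1+\rho}{1+u^s}\Big)du,\qquad
\Psi_c(x,h)=\frac{s+1}{2}\,(xA_cR_c^2)^{\frac1{s+1}}\Big(\frac{J_s(h^2)}s\Big)^{\frac s{s+1}}. \tag{6}$$
We will show that $k\Psi_c(x,h)$ is the log evidence lost when $xL$ observations in cell $c$ are used to exclude a mean shift $h$. The second-order constant is
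$$K(P)=T^*\sum_{z\ne z^*}\pi_z^*\psi_z,\qquad \psi_z=\sum_c\Psi_c(T^*w_c^*,h_{z,c}). \tag{7}$$
If there are several saddle points, we take one that maximizes (7). The constant is positive as soon as $A_cR_c>0$ in a cell involved in a comparison with $\pi^*_z>0$.

### 3.2 Second-Order Lower Bound

**Theorem 1 (Second-order lower bound).** *Under Assumption 1, every family of $\delta$-correct procedures satisfies, at every instance $P$,*
$$\liminf_{\delta\downarrow0}\frac{\mathbb E_P\tau_\delta-T^*L}{L^{1/(s+1)}}\ge K(P).$$

The bound applies even to procedures tuned to $P$. Its proof, in Appendix B, perturbs $r_c$ by a Gaussian prior on order $k$ eigenfunctions. The prior variances come from the reverse water-filling construction of Gaussian rate-distortion theory (Cover & Thomas, 2006, Chapter 10). For a sample size $n$, a shift $h$, and a multiplier $\mu>0$, the relevant quantities are
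$$v=1+h^2,\quad \chi_j=1+\frac{\mu}{n\lambda_j},\quad m=\#\{j:\chi_j<v\},\quad a_j=\frac1{\chi_j}-\frac1v\ \ (j\le m),\quad \Phi=(\phi_1,\dots,\phi_m). \tag{8}$$

The same construction limits the stopping rule of Anonymous (2026), which is based on universal inference (Wasserman et al., 2020). Call a procedure a *profile-likelihood procedure* if it reports $z$ only when, for each $z'\neq z$, a predictive likelihood is at least $1/\delta$ times the supremum of the likelihood over models with $(z-z')^\top\theta'\le0$. Both likelihoods use the observations in the support of $z-z'$. The predictive one is a product of conditional densities for $Y_t$ given $X_t$, the cell, and the past.

**Proposition 1 (Cost of profiling).** *Under Assumption 1, if $K(P)>0$, the inequality in Theorem 1 is strict for every family of $\delta$-correct profile-likelihood procedures.*

Attaining $K(P)$ therefore requires a different stopping statistic.

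## 4 ADAPTIVE PROCEDURE

The procedure consists of a short pilot, a main phase run in blocks of length $H=\lceil\log^2(L+e)\rceil$, and a fallback. Optimizers are selected measurably.

### 4.1 Adaptive Design and Prognostic Learning

**Pilot.** Run $H$ rounds with design $w^\circ$. Let $\theta^\circ$ be the vector of sample means and $z^\circ$ its best allocation. Let $\hat r_{c,j}$ be the average of $Y\phi_{c,j}(X)$ in cell $c$, and put
$$\hat R_c^2=\Big(B_c^2-\sum_{j:\,\lambda_{c,j}\ge H^{-1/8}}\hat r_{c,j}^2/\lambda_{c,j}\Big)_+.$$
Compute $T^\circ$ and $\psi_z^\circ$ from (3)–(7), using $(\theta^\circ,\hat R)$ and any design optimal for $\theta^\circ$. The offsets
$$\beta_z=\frac{k\psi_z^\circ}{T^\circ L}$$
estimate the loss per round in each comparison. Without Assumption 1, set $\beta=0$. If a cell is empty or the best allocation is tied, set $\theta^\circ=0$ and $\beta=0$ and choose any $z^\circ$. The pilot data are then discarded, and all counts restart.

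**Prognostic learning.** Let $\tilde r_{c,i}$ be the function obtained by least squares over $(\theta',r')$, subject to $\|r'\|_{\mathcal H}\le B_c$, from the first $i$ observations in cell $c$. Set $\tilde r_{c,0}=0$. Estimate the cell mean by
$$\hat\theta_c(t)=\frac1{N_c(t)}\sum_{i\le N_c(t)}\{Y_{c,i}-\tilde r_{c,i-1}(X_{c,i})\},$$
using $\theta_c^\circ$ for an empty cell. Each fit is centered, so $D_c(t)=N_c(t)\{\hat\theta_c(t)-\theta_c\}$ is a martingale with sub-Gaussian increments.

**Adaptive design.** For $u=(\theta',\zeta,\beta')$, let $w^*(u)$ attain
$$V(u)=\max_{w\in\mathcal W}\min_{z\ne z^\circ}\{I_z(w+\zeta;\theta')-\beta'_z\}, \tag{9}$$
where $z^\circ$ replaces $z^*$ in (3). Put $u_0=(\theta^\circ,0,\beta)$ and $u_j=(\hat\theta(jH),M(jH)/(jH),\beta)$ for $j\ge1$, and let $\bar w_j=w^*(u_j)$. During rounds $jH+1,\dots,(j+1)H$, use the design
$$(j+1)\bar w_j-S(jH)/H \tag{10}$$
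if it belongs to $\mathcal W$, and use $\bar w_j$ otherwise.

This rule corrects accumulated noise, so that the binding comparisons finish together. Steering likelihood ratios in this way goes back to Keener (1984) and Lalley & Lorden (1986).

### 4.2 Pairwise Evidence and Stopping

Fix a cell with $n$ observations, and let $p_{\theta',r'}$ be the conditional likelihood of their outcomes. A *reference* $\iota=(\theta_0,\theta_1,\mu,r_0)$ consists of two means $\theta_0,\theta_1\in n^{-1}\mathbb Z\cap[-n,n]$, a multiplier $\mu\in\{1,\dots,n\}$, and a function
$$r_0=n^{-1/2}\sum_{j\le p}i_j\phi_j,\qquad 0\le p\le n,\quad i_j\in\mathbb Z,\quad\|r_0\|_{\mathcal H}\le B.$$
There are finitely many references. As in two-part coding (Barron & Cover, 1991), assign them the weights
$$\varpi_\iota=\frac1{n(n+1)(2n^2+1)^2}\prod_{j\le p}\frac1{4(1+i_j^2)}.$$
These sum to at most one because $\sum_{i\in\mathbb Z}(1+i^2)^{-1}<4$. Using (8) with $h=\theta_0-\theta_1$, define
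$$U=n^{-1/2}\sum_{i\le n}\{Y_i-\theta_1-r_0(X_i)\}\Phi(X_i),\qquad
\mathsf B_\iota(r')=\frac{p_{\theta_1,r'}}{p_{\theta_1,r_0}}\exp\Big(-\frac12\sum_{j\le m}a_jU_j^2\Big). \tag{11}$$
The evidence against $(\theta',r')$ is
$$E_{c,n}(\theta',r')=\sum_\iota\varpi_\iota\,\frac{p_{\theta_0,r_0}}{p_{\theta',r'}}\cdot\frac12\Big\{1+\frac{\mathsf B_\iota(r')}{\mathbb E_{\theta_0,r_0}\mathsf B_\iota(r')}\Big\}. \tag{12}$$
The expectation in (12) integrates over the covariates as well as the outcomes. Thus each candidate $r'$ is tested against its own alternative, which also tilts the covariate distribution.

Set
$$e_{c,n}(\theta')=\inf_{\|r'\|_{\mathcal H}\le B_c}\log E_{c,n}(\theta',r')-\log\{n(n+1)\}.$$
At the end of a block, once all cells have been observed, stop and report $z$ if
$$\inf_{\theta':\,(z-z')^\top\theta'\le0}\ \sum_ce_{c,N_c(t)}(\theta_c')\ge\log(2/\delta)\qquad\text{for all }z'\ne z. \tag{13}$$
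The infima are measurable because (12) is continuous in $(\theta',r')$.

**Fallback.** If (13) has not occurred after $\lceil L^2\rceil$ rounds, start again with fresh data and design $w^\circ$. Around a cell mean based on $n$ observations, place an interval of radius
$$\big[2(1+B_c^2\kappa^2)\log\{4|\mathcal C|n(n+1)/\delta\}/n\big]^{1/2}.$$
Stop when one allocation is uniquely best throughout the product of these intervals.

For the exact constant, we use the standard nondegeneracy condition of nonlinear programming. An instance is **regular** if:

- the saddle point $(w^*,\pi^*)$ is unique;
- $\pi_z^*>0$ whenever $I_z(w^*)=I^*$; and
- $w^*$ is in the relative interior of the face $\mathcal W_0=\{w\in\mathcal W:\bar\gamma^\top w=I^*\}$.

Several competitors and several resource constraints may bind at a regular instance.

**Theorem 2 (Validity and second-order optimality).** *The procedure uses only feasible designs and has the following properties.*

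*(a) It is $\delta$-correct for every $\delta\in(0,1)$.*

*(b) For all bounded kernels and every instance $P$, there is $C_P<\infty$ such that, for all $\delta\in(0,1)$,*
$$\mathbb E_P\tau_\delta\le T^*L+C_P(1+\sqrt L).$$

*(c) Under Assumption 1, at every regular instance,*
$$\mathbb E_P\tau_\delta=T^*L+K(P)L^{1/(s+1)}+o\big(L^{1/(s+1)}\big).$$

Appendix C contains the proof. The two theorems together answer the question posed in the introduction.

**Corollary 1 (Cost of learning).** *Under Assumption 1, at a regular instance, the smallest expected stopping time with unknown prognostic functions exceeds the smallest one with known prognostic functions by $(K(P)+o(1))L^{1/(s+1)}$.*

Indeed, known functions can be subtracted from the outcomes. This gives the model with zero kernels, for which Theorems 1 and 2 hold with the same $s$ and $T^*$ and with $K=0$.

## 5 EXAMPLES

**Best-arm identification.** Take one group, let $\mathcal W$ be the simplex, and let $\mathcal Z$ consist of the unit vectors. The optimal design is unique and interior (Garivier & Kaufmann, 2016), so every coordinate of $\bar\gamma$ equals $I^*$. If $z$ selects the suboptimal arm $c$, this reads $\pi_z^*h_{z,c}^2/2=I^*$. Hence $\pi^*$ is unique and positive, and every instance is regular.

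**Two groups with a binding capacity.** Consider the allocation problem in the experiments of Anonymous (2026). Exactly one of two equally large groups is to be treated, $\theta=(0,\Delta,\Delta,0)$, and treatment probabilities lie in $[0.1,0.9]$. This instance is regular, with $w_c^*=1/4$, $T^*=8/\Delta^2$, and $|h_c|=\Delta/2$.

Let the within-group covariate be uniform on $[0,1]$, with $\phi_j(x)=\sqrt2\cos(\pi jx)$ and $\lambda_j=(\pi j)^{-s}$. Suppose $R_c=R>0$ in all cells. For $s=2$, the constraint bounds the $L_2$ norm of the derivative of $r_c$, and integration gives
$$J_2(\rho)=(3+\rho)\arctan\sqrt\rho-3\sqrt\rho,\qquad K(P)=\frac{48}{\Delta^2}\Big\{\frac{R^2J_2(\Delta^2/4)^2}{2\pi^2\Delta^2}\Big\}^{1/3}.$$
Since $K(P)>0$ for every $s>1$, the exponent $1/2$ in Theorem 2(b) cannot be replaced by a smaller exponent valid for all kernels.

## 6 CONCLUSION

Unknown prognostic functions leave the first-order sample complexity unchanged but add a term of order $\log(1/\delta)^{1/(s+1)}$. We identified its constant and attained it adaptively at regular instances. Profile likelihood cannot reach this constant, whereas evidence that also uses the known covariate distribution can.

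**Limitations and future work.** We retain Gaussian noise, known variances, and a known covariate law. At nonregular instances, a gap remains between Theorem 1 and Theorem 2(b). The statistic (12) is a large mixture, and we do not claim that it can be computed efficiently, unlike the convex profile of Anonymous (2026). Finally, the expansion is asymptotic at a fixed instance. When $K(P)$ is small, lower-order terms may dominate it at practical confidence levels.

## A SPECTRAL PRELIMINARIES

Limits are taken as $\delta\downarrow0$. Constants $C$ may depend on the model and instance but not on $\delta$. We write $|\cdot|$ for Euclidean and Hilbert norms of vectors, and drop $c$ when working in one cell.

Assignment depends on the current unit only through its group. We may therefore give the cells independent i.i.d. sequences $(X_{c,i},\varepsilon_{c,i})_{i\ge1}$ and let each round reveal the next element of the selected sequence. For the first $n$ elements,
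$$\log\frac{p_{\theta-h,r+f}}{p_{\theta,r}}=-h\sum_{i\le n}\varepsilon_i-\frac{nh^2}2+\mathcal G_n(h,f),\qquad
\mathcal G_n(h,f)=\sum_{i\le n}\Big\{(\varepsilon_i+h)f(X_i)-\frac{f(X_i)^2}2\Big\}. \tag{14}$$
In the notation of (8), put $f_b=n^{-1/2}b^\top\Phi$ for $b\in\mathbb R^m$, and put $\nu_j=a_j+va_j^2$. For $j\le m$,
$$0<a_j<1,\qquad 1+va_j=v/\chi_j,\qquad \nu_j=va_j/\chi_j=(v-\chi_j)/\chi_j^2. \tag{15}$$

**Lemma 1 (Spectral sums).** *Suppose Assumption 1 holds, $n/L\to x>0$, $\mu/k\to y>0$, and $h^2\to\rho\ge0$. Put $\Theta(y)=(xA/y)^{1/s}J_s(\rho)$.*

*(i) We have $m=O(k)$, $1/(n\lambda_j)\le C/k$ for $j\le m$, and*
$$\frac1k\sum_{j\le m}\omega(v/\chi_j)\to\Theta(y),\qquad \frac1k\sum_{j\le m}(\chi_j-1)\nu_j\to\frac{\Theta(y)}s.$$

*(ii) $\Psi(x,\sqrt\rho)=\inf_{y>0}\frac12\{yR^2+\Theta(y)\}$. If this is positive, the minimizer $y^*$ satisfies $sy^*R^2=\Theta(y^*)$.*

*(iii) On $\mathcal H$-bounded sets, $\|f\|\to0$ implies $\|f\|_\infty\to0$ and $\langle r,f\rangle_{\mathcal H}\to0$, uniformly. Moreover, $\sup|\Phi|^2=o(n/k)$.*

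*Proof.* (i) The condition $j\le m$ means $n\lambda_jh^2>\mu$. Since $L=k^{s+1}$, this gives the first two claims. The summands are bounded, and $m=o(k)$ if $A\rho=0$. Otherwise
$$\chi_j-1=(1+o(1))\frac y{xA}(j/k)^s\qquad\text{as }j,L\to\infty,$$
so both sums are Riemann sums. With $\chi(u)=1+u^s$, integration by parts gives
$$J_s(\rho)=s\int_0^{\rho^{1/s}}u^s\,\frac{1+\rho-\chi(u)}{\chi(u)^2}\,du,$$
which identifies the second limit.

(ii) This follows by differentiating in $y$.

(iii) By Cauchy–Schwarz, for every $J$,
$$\|f\|_\infty\le\kappa\lambda_J^{-1/2}\|f\|+\Big\|\sum_{j>J}\lambda_j\phi_j^2\Big\|_\infty^{1/2}\|f\|_{\mathcal H}.$$
Let $\|f\|\to0$ and then increase $J$. Splitting $\sum_jr_jf_j/\lambda_j$ at $J$ handles the inner product in the same way. For the last claim, apply the first to $\sqrt kf_b$ with $|b|=1$, whose $\mathcal H$-norm is bounded by (i). □

## B PROOF OF THE SECOND-ORDER LOWER BOUND

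Write $\tau=\tau_\delta$ and $\Omega_*=\{\tau<\infty,\hat z=z^*\}$. Every model $Q=(\theta',r')$ with $d_z^\top\theta'\le0$ for some $z\neq z^*$ satisfies
$$\mathbb P_Q(\Omega_*)\le\delta. \tag{16}$$
To cover ties, approximate $\theta'$ by vectors with a unique optimum different from $z^*$. For each $t$, $\mathbb P_Q(\tau\le t,\hat z=z^*)$ is continuous in $\theta'$, so the bound passes to the limit.

### B.1 Auxiliary lemmas

**Lemma 2 (Counts of efficient procedures).** *Suppose $\delta$-correct procedures satisfy $\mathbb E\tau\le(1+o(1))T^*L$ along a sequence $\delta\downarrow0$. If $\pi_z^*>0$ and $d_{z,c}\ne0$, then $N_c(\tau)/L\to T^*w_c^*$ in probability along that sequence.*

*Proof.* Fix $\epsilon\in(0,1)$ and $C_1<\infty$. By the variational formula after (3), the compact set $\{x\in[0,C_1]^{\mathcal C}:F(x)\le1-\epsilon\}$ is covered by finitely many sets
$$O_h=\Big\{x:\sum_cx_ch_c^2/2<1-\epsilon/2\Big\},$$
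where each $Q=(\theta-h,r)$ satisfies (16).

On $\{\tau\le C_1L,\ N(\tau)/L\in O_h\}$, the log likelihood ratio of $P$ to $Q$ is at most $(1-\epsilon/2)L+\sum_ch_c\sum_{i\le N_c(\tau)}\varepsilon_{c,i}$. By Kolmogorov's inequality, the noise term exceeds $\epsilon L/4$ there with probability $o(1)$. Changing measure on $\Omega_*$ bounds the probability of this event by $\delta+o(1)+\delta e^{(1-\epsilon/4)L}=o(1)$. Since $\tau/L$ is tight, $F(N(\tau))/L\ge1-o_P(1)$.

Next, $\mathbb E|M(\tau)|^2\le\mathbb E\tau$, so $F(S(\tau))/L\ge1-o_P(1)$. Since $F(S(\tau))\le\tau I^*$, we obtain $\tau/L\ge T^*-o_P(1)$. The assumed bound on the mean then gives $\tau/L\to T^*$ in probability. Hence $F(S(\tau)/\tau)\to I^*$, and $S(\tau)/\tau$ approaches the set of optimal designs.

That set is convex, and each of its points forms a saddle point with $\pi^*$. Thus $I_z=I^*$ on it, and $\Gamma_z$ is constant there. As $\Gamma_z$ is strictly convex in the coordinates with $d_{z,c}\ne0$, these coordinates equal $w^*_c$ throughout the set. □

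**Lemma 3 (A least-favorable mixture).** *Suppose Assumption 1 holds. Fix a cell, $x>0$, $h\in\mathbb R$, and $\epsilon>0$. Let $N$ be any random index with $N/L\to x$ in probability, and let $\mathcal B=\{f:\|r+f\|_{\mathcal H}\le B\}$. There are deterministic subprobability measures $\Pi=\Pi_L$ on $\mathcal B$, with $\Pi(\{0\})\ge1/2$, such that*
$$\mathbb P\Big(\log\int e^{\mathcal G_N(h,f)}\,d\Pi(f)\ge\{\Psi(x,h)-\epsilon\}k\Big)\to1. \tag{17}$$
*If $\Psi(x,h)>0$, there is also $\epsilon_0>0$ such that*
$$\mathbb P\Big(\sup_{f\in\mathcal B}\mathcal G_N(h,f)\ge\{\Psi(x,h)+\epsilon_0\}k\Big)\to1. \tag{18}$$

*Proof.* If $\Psi=0$, take the point mass at zero. Otherwise fix $y>y^*$ and use (8) with $n=\lfloor xL\rfloor$ and $\mu=yk$. The vector
$$U=n^{-1/2}\sum_{i\le n}(\varepsilon_i+h)\Phi(X_i)$$
has mean zero and covariance $v\,\mathrm{Id}$. With independent standard normal $\xi_j$, put $b_j=a_jU_j+\sqrt{a_j}\,\xi_j$. Let $\Pi_U$ be the conditional law of $b$ given the data, and let $\Pi^\circ=N(0,\operatorname{diag}\nu_j)$.

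*Step 1: quadratic forms.* Lemma 1 gives $n^{-1}\mathbb E|\Phi|^4\le m\sup|\Phi|^2/n=o(1)$. Let $\alpha_j$ be bounded deterministic weights. Separating equal and distinct observation indices gives
$$\operatorname{Var}\sum_j\alpha_jU_j^2\le C(n^{-1}\mathbb E|\Phi|^4+m)=O(k).$$
The sums $\sum\alpha_jU_j\xi_j$ and $\sum\alpha_j\xi_j^2$ also have variance $O(k)$. Since $a_j^2\le a_j\le\nu_j$, the following hold up to $o_P(k)$:
$$b^\top U=v\sum a_j,\qquad |b|^2=\sum\nu_j,\qquad \mu\|f_b\|_{\mathcal H}^2=\sum(\chi_j-1)\nu_j,$$
$$\log\frac{d\Pi_U}{d\Pi^\circ}(b)=\frac12\sum\Big\{\log\frac{\nu_j}{a_j}+\frac{b_j^2}{\nu_j}-\xi_j^2\Big\}=\frac12\sum\log\frac v{\chi_j}.$$

*Step 2: the norm constraint.* By Lemma 1, $\|f_b\|_{\mathcal H}^2\to\Theta(y)/(sy)<R^2$ in probability. The $b_j$ are centered and uncorrelated, so
$$\mathbb E\langle r,f_b\rangle_{\mathcal H}^2=\sum_{j\le m}\frac{r_j^2}{\lambda_j}\,\frac{\nu_j}{n\lambda_j}\le C/k.$$
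Thus $\mathbb P(f_b\in\mathcal B)\to1$.

*Step 3: the random sample size.* Let $U^{(N)}$ be $U$ with the sum taken to $N$ and the factor $n^{-1/2}$ unchanged. Doob's inequality gives, for $\eta\in(0,1)$,
$$\mathbb E\max_{|n'-n|\le\eta n}|U^{(n')}-U|^2\le C\eta k,\qquad
\mathbb E\max_{n'\le2n}\Big\|\frac1n\sum_{i\le n'}\{\Phi\Phi^\top(X_i)-\mathrm{Id}\}\Big\|_{\rm HS}^2=o(1).$$
Hence $|U^{(N)}-U|=o_P(\sqrt k)$, and $n^{-1}\sum_{i\le N}\Phi\Phi^\top(X_i)-\mathrm{Id}$ is $o_P(1)$ in operator norm. As $|b|^2=O_P(k)$,
$$\mathcal G_N(h,f_b)=b^\top U-|b|^2/2+o_P(k).$$

*Step 4: conclusion.* By (15) and Step 1,
$$\mathcal G_N(h,f_b)-\log\frac{d\Pi_U}{d\Pi^\circ}(b)=\frac12\sum\omega(v/\chi_j)+\frac12\sum(\chi_j-1)\nu_j+o_P(k). \tag{19}$$
After division by $k$, this tends to $\frac12(1+1/s)\Theta(y)$, which approaches $\Psi$ as $y\downarrow y^*$. Choose $y$ close to $y^*$. With probability tending to one, $\Pi_U$ gives mass at least $1/2$ to the vectors $b$ for which $f_b\in\mathcal B$ and the left side of (19) is at least $(\Psi-\epsilon/2)k$. On that event,
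$$\int_{f_b\in\mathcal B}e^{\mathcal G_N(h,f_b)}\,d\Pi^\circ(b)\ge\tfrac12e^{(\Psi-\epsilon/2)k}.$$
Averaging this restricted prior with the point mass at zero proves (17).

For (18), the density term in (19) need not be subtracted. Divided by $k$, that term converges to
$$\frac12(xA/y)^{1/s}\int_0^{|h|^{2/s}}\log\frac{v}{1+u^s}\,du,$$
which has a positive limit as $y\downarrow y^*$. □

### B.2 Proofs of Theorem 1 and Proposition 1

If the limit inferior is $+\infty$, there is nothing to prove. Otherwise pass to a sequence attaining it, along which Lemma 2 applies.

Suppose $\Lambda>0$ satisfies $\mathbb E[\Lambda;\Omega_*]\le\delta$ and $\mathbb E[\Lambda;\Omega_*^c]\le1$. Jensen's inequality on each event gives
$$\mathbb E[-\log\Lambda]\ge(1-\delta)L-\log2\ge L-2. \tag{20}$$
Fix $z$ with $\pi_z^*>0$, and let $\Lambda_0$ be the stopped likelihood ratio of $(\theta-h_z,r)$ to $P$. Wald's identity gives $\mathbb E[-\log\Lambda_0]=\gamma_z^\top\mathbb EN(\tau)$.

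For each $c$ in the support of $d_z$, take $\Pi_c$ from Lemma 3 with $x=T^*w_c^*$ and $h=h_{z,c}$. Define
$$\Lambda=\Lambda_0\prod_c\Lambda_c,\qquad \Lambda_c=\int e^{\mathcal G_{N_c(\tau)}(h_{z,c},f)}\,d\Pi_c(f).$$
By (14), $\Lambda$ is a subprobability mixture of likelihood ratios of models satisfying (16), so (20) applies. Since $\Lambda_c\ge1/2$ always, (17) also bounds $\mathbb E\log\Lambda_c$ from below. Letting $\epsilon\downarrow0$ gives
$$\gamma_z^\top\mathbb EN(\tau)\ge L+k\psi_z-o(k). \tag{21}$$
Average (21) with weights $\pi_z^*$. Because $\mathbb EN(\tau)=\mathbb ES(\tau)\in(\mathbb E\tau)\mathcal W$, the resulting left side is at most $I^*\mathbb E\tau$. This proves Theorem 1.

For a profile-likelihood procedure, instead take
$$\Lambda=\Lambda_0\exp\Big\{\mathbf 1_{\Omega_*}\sum_{c:\,d_{z,c}\neq0}\ \sup_{f\in\mathcal B_c}\mathcal G_{N_c(\tau)}(h_{z,c},f)\Big\}.$$
On $\Omega_*$, the stopping rule bounds $\Lambda$ by $\delta$ times the ratio of the predictive likelihood to the true likelihood. That ratio is a stopped nonnegative martingale starting at one. On $\Omega_*^c$, we have $\Lambda=\Lambda_0$. Hence (20) applies again.

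Each supremum is nonnegative and at least $\log\Lambda_c$, so (21) still holds. If $K(P)>0$, then (18) improves (21) by $\epsilon_0k$ for some $z$ with $\pi_z^*>0$. Averaging proves Proposition 1. □

## C PROOF OF THE ADAPTATION THEOREM

Put $\ell=\log L$ and $\bar t=H\lceil2T^*L/H\rceil$. For the analysis, let the main phase continue to time $\bar t$ even after stopping. "With high probability" means with failure probability $O(L^{-3})$, and all such statements concern sufficiently large $L$. Let $\bar\theta_{c,n}=\theta_c+n^{-1}\sum_{i\le n}\varepsilon_{c,i}$, and write $\bar\theta(t)=(\bar\theta_{c,N_c(t)})_c$.

Unless stated otherwise, the lemmas include the case $s=1$, where (2) gives $\sum_j\lambda_j\le\kappa^2$ and $\lambda_j\le\kappa^2/j$.

We use two published inequalities. The first is Theorem 4 of Adamczak (2008), specialized to a Hilbert norm. Let $Z_i$ be i.i.d. centered elements of a separable Hilbert space. Suppose $|Z_1|$ has sub-exponential Orlicz norm at most $b$, and the covariance operator has norm at most $\varsigma^2$. For $\eta\in(0,1)$ and $x>0$, with probability at least $1-4e^{-x}$,
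$$\Big|\sum_{i\le n}Z_i\Big|\le(1+\eta)(n\mathbb E|Z_1|^2)^{1/2}+2\varsigma\sqrt{nx}+C_\eta bx\log(n+1). \tag{22}$$
The second is the inequality of Freedman (1975). For a martingale starting at zero with increments bounded by $b$, the probability that its absolute value reaches $x$ while its predictable variance is at most $y$ is at most $2\exp\{-x^2/(2y+2bx)\}$.

### C.1 Auxiliary lemmas

**Lemma 4 (Concentration).** *There is a constant $C_0\ge1$ such that, with $\|f\|_*^2=n\|f\|^2+C_0k\|f\|_{\mathcal H}^2$, the following hold with high probability for all cells and all $n,t\le\bar t$.*

*(i) $|\sum_{i\le n}\varepsilon_i|\le C\sqrt{n\ell}$ and $|D(t)|+|M(t)|\le C\sqrt{t\ell}$. Each block increment of $D$ and $M$ has norm at most $C\sqrt{H\ell}$.*

*(ii) For all $f\in\mathcal H$,*
$$\Big|\sum_{i\le n}\varepsilon_if(X_i)\Big|+\Big|\sum_{i\le n}f(X_i)\Big|\le C\sqrt k\,\|f\|_*,\qquad \Big|\sum_{i\le n}f(X_i)^2-n\|f\|^2\Big|\le\tfrac12\|f\|_*^2.$$
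*Consequently, for all $h\in\mathbb R$ and $\|f\|_{\mathcal H}\le2B$,*
$$\mathcal G_n(h,f)\le C(1+h^2)k-n\|f\|^2/8. \tag{23}$$

*(iii) $N_c(t)|\hat\theta_c(t)-\bar\theta_c(t)|\le C\sqrt{k\ell^3}=o(k)$.*

*(iv) $z^\circ=z^*$, $\theta^\circ=\theta+o(1)$, $\hat R_c^2=R_c^2+o(1)$, and $|\beta|\le Ck/L$.*

*Proof.* Part (i) follows from sub-Gaussian tail bounds and a union bound.

For (ii), let $\varphi=(\phi_j/\sqrt{n+C_0k/\lambda_j})_j$. Each $f$ equals $\langle b,\varphi\rangle$ for a vector $b$ with $|b|=\|f\|_*$. We have
$$|\varphi|^2\le\frac{\kappa^2}{C_0k},\qquad n\mathbb E\,\varphi\otimes\varphi\preceq\mathrm{Id},\qquad n\mathbb E|\varphi|^2\le\sum_j\min(1,n\lambda_j/k)\le Ck,$$
with $C$ independent of $C_0$. The last step uses the eigenvalue decay if $s>1$ and the trace bound if $s=1$. Applying (22) with $x=5\ell$ to $\varepsilon\varphi(X)$ and $\varphi(X)$ gives the first inequality.

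Next apply (22) to $\varphi\otimes\varphi-\mathbb E\,\varphi\otimes\varphi$ in Hilbert–Schmidt norm. Choose $C_0$ so large that $n\mathbb E|\varphi|^4\le C\kappa^2/C_0\le1/64$. For $\|O\|_{\rm HS}=1$,
$$n\mathbb E\langle\varphi,O\varphi\rangle^2\le\sup|\varphi|^2\cdot n\mathbb E|O\varphi|^2\le\kappa^2/k.$$
The bound in (22) is therefore at most $1/4+o(1)$, which gives the second inequality. To obtain (23), combine the two inequalities and use $C(1+|h|)\sqrt k\|f\|_*\le C'(1+h^2)k+\|f\|_*^2/8$.

For (iii), write the least-squares fit as $(\theta-h,r+f)$. Its log likelihood ratio (14) is nonnegative. The normal equation for the intercept gives $|h|\le|\bar\theta_n-\theta|+2B\kappa\le C\sqrt\ell$, and the first two terms of (14) total at most $C\ell$. Hence (23) yields $\|\tilde r_n-r\|^2\le Ck\ell/n$. The martingale $\sum_{i\le n}(r-\tilde r_{i-1})(X_i)$ has bounded increments, and on this event its predictable variance is at most $Ck\ell^2$. Freedman's inequality proves (iii).

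For (iv), each cell receives at least $H/C$ pilot observations with high probability. At most $\kappa^2H^{1/8}$ eigenvalues are at least $H^{-1/8}$, and the variables $\sqrt{\lambda_j}\,Y\phi_j(X)$ are uniformly sub-Gaussian. Thus $|\theta^\circ-\theta|$ and all the relevant $\sqrt{\lambda_j}|\hat r_j-r_j|$ are at most $C\sqrt{\ell/H}\le CH^{-1/4}$. Over these indices, $\sum(\hat r_j-r_j)^2/\lambda_j\le CH^{-1/8}$, so $\hat R^2\to R^2$. Finally, $|h_{z,c}|\le\Delta_z/|d_{z,c}|$ on the support of $d_z$, at any positive design. Hence $\psi_z^\circ$ is bounded, while $T^\circ\to T^*$. □

**Lemma 5 (An inexpensive reference).** *Fix $c_0>0$. For $c_0L\le n\le\bar t$, there is a deterministic reference function $r_0$ such that, uniformly in $n$,*
$$n\|r_0-r\|^2=o(k),\qquad\|r_0-r\|_{\mathcal H}=o(1),\qquad\log(1/\varpi_\iota)=o(k)$$
*for every reference $\iota$ containing $r_0$.*

*Proof.* Let $t_p=\sum_{j>p}r_j^2/\lambda_j$, which tends to zero. Set
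$$\eta=\max\{k^{-1/2},\ t_{\lfloor\sqrt k\rfloor}^{1/(2s)}\},\qquad p=\lceil\eta k\rceil=o(k),$$
reducing $p$ to the rank of the kernel if necessary. Let $i_j$ be $\sqrt n\,r_j$ rounded toward zero. Then $\|r_0\|_{\mathcal H}\le B$ and
$$n\|r_0-r\|^2\le p+n\lambda_{p+1}t_p\le p+Ck\eta^{s}=o(k).$$
Each coefficient of $r_0-r$ tends to zero and is bounded by $|r_j|$, so $\|r_0-r\|_{\mathcal H}\to0$ by dominated convergence.

Since $j^s\lambda_j\le C$, we have $\sum_ji_j^2(j/k)^s\le Ck$. For $j\le k$, also $1+i_j^2\le(k/j)^s\{1+i_j^2(j/k)^s\}$. Jensen's inequality gives
$$\sum_{j\le p}\log(1+i_j^2)\le sp\log(ek/p)+p\log(1+Ck/p)=o(k).$$
The other factors in $\varpi_\iota$ contribute $O(p+\ell)$. □

**Lemma 6 (The normalizing constant).** *Under the conditions of Lemma 1, let $U=n^{-1/2}\sum_{i\le n}(\varepsilon_i+h)\Phi(X_i)$. For fixed $C_1$, uniformly over $\|f\|_{\mathcal H}\le2B$ and $n\|f\|^2\le C_1k$,*
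$$\log\mathbb E\exp\Big\{\mathcal G_n(h,f)-\frac12\sum_{j\le m}a_jU_j^2\Big\}\le\frac\mu2\|f\|_{\mathcal H}^2-\frac12\sum_{j\le m}\log\frac v{\chi_j}+o(k).$$

*Proof.* Put $U_j^\circ=\chi_j\sqrt n\,f_j$ for $j\le m$. Let $\tilde f$ have coefficients $(1-a_j\chi_j)f_j=(\chi_j/v)f_j$ for $j\le m$ and $f_j$ for $j>m$. Completing the square around $U^\circ$ writes the expectation as
$$\exp\Big\{\frac12\sum a_j(U_j^\circ)^2\Big\}\ \mathsf Z^n\ \tilde{\mathbb E}\exp\Big\{-\frac12\sum a_j(U_j-U_j^\circ)^2\Big\}. \tag{24}$$
Here $\mathsf Z=\mathbb E\exp\{(\varepsilon+h)\tilde f(X)-f(X)^2/2\}$. Under $\tilde{\mathbb E}$, the observations are i.i.d., with their law tilted by the integrand of $\mathsf Z$.

By Lemma 1(iii), $f$ and $\tilde f$ tend to zero uniformly. Since $\tilde f$ is centered, integrating out $\varepsilon$ and expanding gives
$$n\log\mathsf Z=n\log\mathbb E\,e^{h\tilde f+(\tilde f^2-f^2)/2}\le\frac n2\big(v\|\tilde f\|^2-\|f\|^2\big)+o(k).$$
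Using $a_j\chi_j^2+\chi_j^2/v=\chi_j$, the logarithm of the first two factors in (24) is at most
$$\frac n2\sum_j\{\min(\chi_j,v)-1\}f_j^2+o(k)\le\frac\mu2\|f\|_{\mathcal H}^2+o(k).$$

For the last factor, let $\xi\sim N(0,\operatorname{diag}a_j)$. The Gaussian characteristic function shows that this factor equals
$$\mathbb E_\xi\tilde{\mathbb E}\,e^{\mathrm i\xi^\top(U-U^\circ)}\le\mathbb E_\xi\big|\tilde{\mathbb E}\,e^{\mathrm i(\varepsilon+h)f_\xi(X)}\big|^n.$$
Fix $C_2$. On $\{|\xi|^2\le C_2k\}$, Lemma 1(iii) gives $\|f_\xi\|_\infty=o(1)$. Under the tilt, $X$ has density $1+o(1)$ relative to its original law, uniformly, and $\varepsilon\mid X\sim N(\tilde f(X),1)$.

Since $f_\xi$ is centered, $(\varepsilon+h)f_\xi(X)$ has tilted mean $o(\|f_\xi\|)$, second moment $(v+o(1))\|f_\xi\|^2$, and third absolute moment $o(\|f_\xi\|^2)$. Taylor expansion therefore gives
$$\big|\tilde{\mathbb E}\,e^{\mathrm i(\varepsilon+h)f_\xi(X)}\big|^n\le\{1-(v-o(1))\|f_\xi\|^2\}^{n/2}\le e^{-v|\xi|^2/2+o(k)}.$$
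By (15), $\mathbb E_\xi e^{-v|\xi|^2/2}=\prod_{j\le m}(\chi_j/v)^{1/2}$. The remaining values of $\xi$ have probability at most $2^{m/2}e^{-C_2k/4}$. For large enough $C_2$, this is at most $v^{-m/2}$, and hence at most the same product. □

**Lemma 7 (Cellwise evidence).**

*(i) Fix $c_0>0$. With high probability, for all $c_0L\le n\le\bar t$ and all $\theta'$,*
$$e_{c,n}(\theta')\ge(n/2-Ck)(\bar\theta_{c,n}-\theta')^2-Ck.$$

*(ii) Suppose Assumption 1 holds. Fix $x\in(0,T^*]$, $h\in\mathbb R$, $\epsilon>0$, and a deterministic sequence $\eta_L\to0$. With high probability, whenever $|n/L-x|+|\theta'-(\theta_c-h)|\le\eta_L$,*
$$e_{c,n}(\theta')\ge\frac n2(\bar\theta_{c,n}-\theta')^2-k\{\Psi_c(x,h)+\epsilon\}.$$

*Proof.* Work on the event of Lemma 4. Take $r_0$ from Lemma 5, and let $\theta_0$ be a grid point nearest $\theta$. The difference $g=r_0-r$ has $\|g\|_*^2=o(k)$. Hence the sums of $\varepsilon_ig(X_i)$, $g(X_i)$, and $g(X_i)^2$ are all $o(k)$. In particular, $\log(p_{\theta_0,r_0}/p_{\theta,r})=o(k)$.

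Keep one reference with these $\theta_0,r_0$ in (12), and keep only the term $1$ in the braces. By (14) and (23),
$$\log\frac{E_{c,n}(\theta',r')}{n(n+1)}\ge\frac n2(\bar\theta_n-\theta')^2-C\{1+(\theta-\theta')^2\}k+\frac n8\|r'-r\|^2. \tag{25}$$
Since $\bar\theta_n-\theta=o(1)$, this proves (i).

For (ii), inequality (25) suffices when $n\|r'-r\|^2$ exceeds a large constant times $k$. We may therefore assume that $f=r'-r_0$ satisfies $n\|f\|^2\le C_1k$. Choose $y$ with $\frac12\{yR^2+\Theta(y)\}\le\Psi(x,h)+\epsilon/2$. Complete the reference with $\mu=\lceil yk\rceil$ and a grid point $\theta_1$ nearest $\theta-h$. Then $h_n=\theta_0-\theta_1\to h$.

We now keep the second term in the braces of (12). The exact identity
$$\log\Big\{\frac{p_{\theta_0,r_0}}{p_{\theta',r'}}\mathsf B_\iota(r')\Big\}=\log\frac{p_{\theta_0,r_0}}{p_{\theta',r_0}}+(\theta'-\theta_1)\sum_{i\le n}f(X_i)-\frac12\sum_{j\le m}a_jU_j^2 \tag{26}$$
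has three terms on its right side. The first equals $\frac n2(\bar\theta_n-\theta')^2+o(k)$, by (14) and the bounds on $g$. The second is $o(1)\cdot O(k)$, by Lemma 4(ii).

For the third, decompose
$$U=n^{-1/2}\sum_i(\varepsilon_i+h_n)\Phi(X_i)+n^{-1/2}\sum_i\{\theta-\theta_0-g(X_i)\}\Phi(X_i).$$
Lemma 4(ii), applied to $f_b$, bounds the operator norm of $n^{-1}\sum_i\Phi\Phi^\top(X_i)$ by a constant. The second vector therefore has norm $o(\sqrt k)$. For the first, apply (22) to
$$Z_i=n^{-1/2}(\varepsilon_i+h_n)\big(\sqrt{a_j}\,\phi_j(X_i)\big)_{j\le m}.$$
Here $n\mathbb E|Z_1|^2=v\sum a_j=O(k)$, $n\varsigma^2\le v$, and $b\le C/\sqrt k$. Choosing $\eta$ small and taking a union bound over $n$ gives, with high probability,
$$\sum_{j\le m}a_jU_j^2\le\sum_{j\le m}(v/\chi_j-1)+\epsilon k/4.$$
This event does not involve $\theta'$ or $r'$.

The normalizer $\mathbb E_{\theta_0,r_0}\mathsf B_\iota(r')$ is the expectation in Lemma 6 with shift $h_n$. By Lemmas 1(iii) and 5,
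$$\|f\|_{\mathcal H}^2=\|r'\|_{\mathcal H}^2-\|r_0\|_{\mathcal H}^2-2\langle r_0,f\rangle_{\mathcal H}\le R^2+o(1).$$
Subtracting the log normalizer from (26) and including the weight of the reference yields
$$\log\frac{E_{c,n}(\theta',r')}{n(n+1)}\ge\frac n2(\bar\theta_n-\theta')^2-\frac12\Big\{\mu R^2+\sum_{j\le m}\omega(v/\chi_j)\Big\}-\frac{\epsilon k}8-o(k).$$
Lemma 1(i) and the choice of $y$ complete the proof. □

The next lemma is a case of classical sensitivity analysis (Fiacco, 1976). We verify it directly. Put $u^*=(\theta,0,0)$, and take $z^\circ=z^*$ in (9).

**Lemma 8 (Smoothness of the design problem).** *At a regular instance, for $u$ near $u^*$, the maximizer $w^*(u)$ is unique, is smooth in $u$, and belongs to $\mathcal W_0$. The value $V$ is smooth there, and $\partial V/\partial\beta'_z(u^*)=-\pi_z^*$.*

*Proof.* Let $\mathcal Z_0$ be the support of $\pi^*$, and let $\mathcal T$ be the linear space parallel to $\mathcal W_0$. Consider the equations
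$$\sum_{z\in\mathcal Z_0}\pi_z\nabla I_z(w+\zeta;\theta')\perp\mathcal T,\qquad I_z(w+\zeta;\theta')-\beta'_z=y\ \ (z\in\mathcal Z_0),\qquad\sum_{z\in\mathcal Z_0}\pi_z=1, \tag{27}$$
in the unknowns $w\in w^*+\mathcal T$, $\pi$, and $y$. This is a square system, solved at $u^*$ by $(w^*,\pi^*,I^*)$.

Let $(\dot w,\dot\pi,\dot y)$ be in the kernel of its Jacobian. Then $\gamma_z^\top\dot w=\dot y$ on $\mathcal Z_0$, and averaging gives $\dot y=\bar\gamma^\top\dot w=0$. Taking the inner product of the linearized first equation with $\dot w$ gives
$$0=\sum_z\pi_z^*\,\dot w^\top\nabla^2I_z(w^*)\dot w=-\sum_z\pi_z^*\frac{\Delta_z^2}{\Gamma_z(w^*)^2}\sum_c\frac{d_{z,c}^2\dot w_c^2}{(w_c^*)^3}.$$
Thus $\dot w$ vanishes on every cell of a binding comparison. Then $w^*+t\dot w$ is optimal for small $t$, and uniqueness forces $\dot w=0$.

It follows that $\sum_z\dot\pi_z\gamma_z\perp\mathcal T$. A vector that is orthogonal to $\mathcal T$ and close to $\bar\gamma$ is maximized over $\mathcal W$ exactly on $\mathcal W_0$, because $\mathcal W$ has finitely many vertices. By concavity, $(w^*,\pi^*+t\dot\pi)$ is then a saddle point for small $t$, so $\dot\pi=0$.

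The implicit function theorem gives a smooth, locally unique solution of (27). Near $u^*$, it has $\pi>0$ and $w\in\operatorname{relint}\mathcal W_0$, and the other competitors remain slack. Its weighted gradient is maximized exactly on $\mathcal W_0$.

By continuity and uniqueness of $w^*$, all maximizers in (9) are near $w^*$, where the functions $I_z(\cdot+\zeta;\theta')$ are concave. The solution is therefore a maximizer. Any other maximizer also maximizes the $\pi$-weighted objective locally, lies in $\mathcal W_0$, and makes all of $\mathcal Z_0$ binding. It thus solves (27) and coincides with our solution. Finally, differentiating the middle equations of (27) in $\beta'$ and averaging with $\pi^*$ gives the stated derivative. □

**Lemma 9 (Tracking).** *Define*
$$\Xi=k+H+\max_{t\le\bar t}\{|D(t)|+|M(t)|\}+\sum_{1\le i\le\bar t/H}\frac{|D(iH)|+|M(iH)|}i.$$
*Then $\mathbb E\Xi=O(\sqrt L)$. On the event of Lemma 4, $\Xi\le C\sqrt{L\ell}$, and every block end $t=jH\le\bar t$ satisfies*
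$$\min_cN_c(t)\ge t/C,\qquad|u_j-u^*|\le C\Big\{\frac{|D(t)|+|M(t)|}t+\frac kL\Big\},\qquad F(N(t))\ge tI^*-C\Xi. \tag{28}$$
*At a regular instance, also $S(t)=t\bar w_j+o(H)$, uniformly in $j$.*

*Proof.* The bounds on $\Xi$ follow from Doob's inequality, $\mathbb E\{|D(t)|^2+|M(t)|^2\}\le Ct$, and Lemma 4(i).

The partial derivatives of $1/\Gamma_z$ are bounded by $d_{z,c}^{-2}$ on the support of $d_z$. Hence $I_z$ is Lipschitz on bounded sets, and $F(w^*(u))\ge I^*-C|u-u^*|$ near $u^*$.

Let $i<j$ be the last block in which (10) was feasible. Block $0$ always qualifies. Then
$$S(jH)=(i+1)H\bar w_i+H\sum_{i<l<j}\bar w_l.$$
Concavity and homogeneity of $F$ give
$$F(S(t))\ge tI^*-CH\Big\{(i+1)|u_i-u^*|+\sum_{i<l<j}|u_l-u^*|\Big\}. \tag{29}$$

Suppose that $|u_l-u^*|\le\epsilon_1$ for all $l<j$, where $\epsilon_1$ is a sufficiently small constant. This holds for $j=1$ by Lemma 4(iv). Since $|M(t)|/t\le C\sqrt{\ell/H}=o(1)$, inequality (29) gives $F(N(t))\ge tI^*/2$. As $F(x)\le C\min_cx_c$ for $x\geq0$, the first two claims of (28) follow. They imply $|u_j-u^*|=o(1)$, which closes the induction. Substituting the second claim into (29) proves the third.

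Now suppose $P$ is regular. For $j\ge2$, the block-increment bounds and $\hat\theta_c-\theta_c=D_c/N_c$ give
$$j|u_j-u_{j-1}|\le C\sqrt{\ell/H}=o(1).$$
Also $|u_1-u_0|=o(1)$. If $S(jH)=jH\bar w_{j-1}$, then (10) equals $\bar w_j+j(\bar w_j-\bar w_{j-1})$. By Lemma 8, this point lies in the affine hull of $\mathcal W_0$ and within $o(1)$ of $w^*$. It is therefore feasible. By induction, $S(t)=t\bar w_{j-1}=t\bar w_j+o(H)$ at every block end. □

### C.2 Proof of Theorem 2

**Validity.** Feasibility holds by construction. At the true parameter, changing measure to $(\theta_0,r_0)$ in each term of (12) gives $\mathbb E\,E_{c,n}(\theta_c,r_c)\le1$. The cell sequences are independent. Markov's inequality and a union bound over count vectors yield
$$\mathbb P\Big(\exists(n_c):\ \prod_c\frac{E_{c,n_c}(\theta_c,r_c)}{n_c(n_c+1)}\ge\frac2\delta\Big)\le\frac\delta2\prod_c\sum_{n\ge1}\frac1{n(n+1)}=\frac\delta2.$$
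If (13) reports $z\ne z^*$, the true $\theta$ is included in the infimum for $z'=z^*$, so this event occurs.

In the fallback, $Y-\theta_c$ is sub-Gaussian with variance proxy $1+B_c^2\kappa^2$. All its intervals therefore cover with probability at least $1-\delta/2$. For $t\ge C(1+L)$, the fallback can continue past $t$ only if some count is below half its mean or some sample mean has error above a fixed positive constant. This has probability at most $Ce^{-t/C}$. The fallback thus ends almost surely, with expected duration $O(1+L)$. This proves (a).

The fallback uses fresh data. Consequently, an event of probability $O(L^{-3})$ determined by the pilot and main-phase variables contributes $O(L^{-3})\cdot O(L^2)=o(1)$ to $\mathbb E\tau_\delta$. We may discard such events below.

**The bound at every instance.** Let
$$\mathcal E_z(t)=\inf_{d_z^\top\theta'\le0}\sum_ce_{c,N_c(t)}(\theta'_c).$$
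At block ends $t\in[T^*L/2,\bar t\,]$, Lemmas 7(i), 4(iii), and 9 give
$$\mathcal E_z(t)\ge(1-Ck/L)\,I_z(N(t);\bar\theta(t))-Ck\ge I_z(N(t))-C\{k+|D(t)|\}\ge tI^*-C\Xi.$$
Because $\Xi=o(L)$ on this event, the first block end after $T^*(L+\log2+C\Xi)$ lies in the stated interval. Including the pilot,
$$\tau_\delta\le2H+T^*(L+\log2+C\Xi).$$
Taking expectations proves (b) for large $L$. For bounded $L$, the fallback bounds the expected stopping time by a constant.

**The exact constant.** Suppose Assumption 1 holds and $P$ is regular. Fix $\epsilon>0$, and consider block ends $t=jH$ with $|t-T^*L|\le L^{3/4}$. Lemmas 4, 8, and 9 give, uniformly in this window,
$$|u_j-u^*|+|N(t)/t-w^*|\le C\sqrt{\ell/L},\qquad t\beta_z=k\psi_z+o(k). \tag{30}$$

Let $\theta^\dagger$ minimize $Q(\theta')=\frac12\sum_cN_c(t)\{\bar\theta_c(t)-\theta_c'\}^2$ over $d_z^\top\theta'\le0$. Then $\theta^\dagger=\theta-h_z+o(1)$. Throughout this half-space,
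$$Q(\theta')\ge I_z(N(t);\bar\theta(t))+L|\theta'-\theta^\dagger|^2/C.$$
If $|\theta'-\theta^\dagger|\ge L^{-1/8}$, the last term is at least $L^{3/4}/C$, which dominates the loss in Lemma 7(i). For the remaining $\theta'$, apply Lemma 7(ii) in each cell with $x=T^*w_c^*$ and $h=h_{z,c}$. The two cases together give
$$\mathcal E_z(t)\ge I_z(N(t);\bar\theta(t))-k\psi_z-\epsilon k.$$
Lemma 4(iii) lets us replace $\bar\theta$ by $\hat\theta$ at cost $o(k)$. Lemma 9 gives $N(t)=t\{\bar w_j+M(t)/t\}+o(H)$. By (9) and (30),
$$\min_z\mathcal E_z(t)\ge tV(u_j)-2\epsilon k. \tag{31}$$

Expand $V$ around $u^*$. By (30), the quadratic remainder in $tV(u_j)$ is $O(\ell)$, and $t\{\hat\theta_c(t)-\theta_c\}=D_c(t)/w_c^*+O(\ell)$. Hence
$$tV(u_j)=tI^*+\mathcal M(t)-k\sum_z\pi_z^*\psi_z+o(k), \tag{32}$$
where
$$\mathcal M(t)=\sum_c\frac{\partial V}{\partial\theta'_c}(u^*)\,\frac{D_c(t)}{w_c^*}+\nabla_\zeta V(u^*)^\top M(t).$$
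This process is a martingale with sub-Gaussian increments on the whole probability space.

Put $L'=L+\log2+k(\sum_z\pi_z^*\psi_z+3\epsilon)$. Let $\tau'$ be the first block end at which $tI^*+\mathcal M(t)\ge L'$, capped at $\bar t$. With high probability, $\max_{t\le\bar t}|\mathcal M(t)|\le C\sqrt{L\ell}$, so $\tau'$ lies in the window above. Equations (31) and (32) then imply $\tau_\delta\le H+\tau'$.

The overshoot at $\tau'$ is at most $HI^*$ plus the largest absolute block increment of $\mathcal M$, whose expectation is $O(\sqrt{H\ell})$. Optional stopping therefore gives
$$I^*\,\mathbb E\tau'=\mathbb E\{\tau'I^*+\mathcal M(\tau')\}\le L'+O(H).$$
Since $H=o(k)$,
$$\mathbb E\tau_\delta\le T^*L+\{K(P)+3\epsilon T^*+o(1)\}k.$$
Letting $\epsilon\downarrow0$ and applying Theorem 1 proves (c). □
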